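# How Well Can the Minimum Entropy Be Approximated Given Overlapping Marginals? A Dichotomy and Exact Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $k$ possibly overlapping sets of discrete random variables, called a *pattern*. Given consistent marginal distributions on these sets, we seek a joint distribution of minimum entropy. For disjoint sets this is minimum-entropy coupling, which has an additive approximation scheme. We classify the fixed patterns for which such a scheme exists. For *hierarchical* patterns, every constant additive error is achievable in quasi-polynomial time, and in polynomial time up to height two. For every other pattern, some constant error is NP-hard to achieve. In particular, unless P = NP, pairwise marginals on a fixed graph admit a polynomial-time scheme exactly when every component is a star.

We also find exact thresholds. An error of $\log k$ is achievable in polynomial time for every fixed pattern. Any smaller constant is NP-hard when $k\ge3$ and no set of the pattern separates the others. This covers all cycles, all 3-connected graphs, and the $t$-wise marginals of $n$ variables for $2\le t<n$. When the pattern has an articulation set, we achieve an error strictly below $\log k$.

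## I. Introduction and Motivations

Data on a system of random variables often come as tables for a few small groups of them. Among the joint distributions that fit the tables, the one of maximum entropy can be found by convex optimization. The one of minimum entropy shows how strongly dependent the variables can be, and it is much harder to find.

The case of disjoint groups is now well understood. It is NP-hard already for two marginals [2], [3]. Cicalese, Gargano and Vaccaro [1] came within one bit of the optimum for two marginals, and within $\lceil\log k\rceil$ bits for $k$. Li [4] reduced the latter bound to 2, and the authors of [5] to about 1.22. Compton [7] then achieved any constant error for fixed $k$, and Wang [8] did so for arbitrary $k$.

Overlapping marginals have been studied since Vorob'ev [9]. The authors of [10], motivated by neural data, bound the minimum entropy of binary variables with given pairwise marginals. Atserias and Kolaitis [11] classify the patterns for which the existence of an *integer* joint table can be decided efficiently. De Loera and Onn [12] show that three-way tables with given two-way marginals can represent any rational polytope. These works do not say how closely the minimum entropy can be approximated. We show that the answer depends on how the groups overlap.

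A *pattern* is a list $S_1,\dots,S_k$ of sets of variables, and it is always fixed. The input consists of finite alphabets and a rational distribution on each $S_j$. We assume that some joint distribution is consistent with all of them. Let $N$ be the total number of positive input probabilities, and $OPT$ the least entropy of a consistent distribution. An algorithm has *error $c$* if it returns a consistent distribution of entropy at most $OPT+c$. Logarithms are binary.

**Definition 1.** A pattern is *hierarchical* if, after discarding repeated sets and sets contained in others, it can be built by the following rules.

1. A single set is hierarchical, of height 1.
2. Two hierarchical patterns on disjoint variables may be united. The height is the larger of the two heights.
3. The same new variables may be added to every set. The height increases by 1.

**Definition 2.** A pattern is *inseparable* if $k\ge3$ and, for every $\ell$, the following graph $\Gamma_\ell$ is connected. Its vertices are the indices other than $\ell$, and $i,j$ are adjacent when $S_i\cap S_j\not\subseteq S_\ell$.

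A pattern is *articulated* if its indices can be partitioned into $I$ and $I'$ so that the set $T$ of variables occurring in both parts lies in $S_a\cap S_b$, for some $a\in I$ and $b\in I'$.

These notions correspond to the hierarchical queries [13], minimal hinges [15] and articulation sets [14] of database theory.

**Theorem 1.** *Fix a pattern.*

*(a) If it is hierarchical of height $h$, then every fixed error $\varepsilon>0$ is achievable in time $\exp(O(\log^{h-1}N))$ times a polynomial in the input length. This is polynomial time for $h\le2$.*

*(b) Otherwise, there is a constant $c>0$ such that achieving error $c$ is NP-hard.*

**Theorem 2.** *Fix a pattern of $k$ sets.*

*(a) Error $\log k$ is achievable in polynomial time.*

*(b) If the pattern is articulated, some constant error smaller than $\log k$ is achievable in polynomial time.*

*(c) If the pattern is inseparable, achieving error $\log k-\varepsilon$ is NP-hard for every $\varepsilon>0$.*

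For example, suppose that the sets are the $k$ edges of a graph without isolated vertices, and that P ≠ NP. The theorems give the following.

| Graph | Error achievable in polynomial time |
|---|---|
| Every component is a star | every $\varepsilon>0$ |
| Any other graph, even a path with three edges | bounded away from $0$ |
| Disconnected, or with a cut vertex | some constant below $\log k$ |
| A cycle, a 3-connected graph, or $K_{a,b}$ with $a,b\ge2$ | exactly $\log k$ |

The graphs in the last row are inseparable because they stay connected when the endpoints of any edge are deleted. The pattern of all $t$-subsets of $n$ variables is inseparable for $2\le t<n$, so its threshold is $\log\binom nt$. Thus the $\log k$ guarantee of [1], which has been superseded for disjoint marginals, is the exact answer for a large class of overlapping ones.

We do not settle whether polynomial time suffices at heights above two. Nor do we decide whether $\log k$ is optimal for patterns that are neither articulated nor inseparable, such as two triangles sharing an edge.

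## II. Mathematical Preliminaries

A *tuple* assigns a symbol to every variable. Its $k$ *cells* are its restrictions to $S_1,\dots,S_k$. We write $p(c)$ for the prescribed probability of a cell $c$, and $m(t)$ for the least probability of a cell of the tuple $t$. At most $N^k$ tuples have $m(t)>0$. Hence the consistent distributions form a polytope $\mathcal C$ of polynomial size, with one equation for each of the $N$ positive cells.

For a nonnegative table $X$, put $H(X)=\sum_tX(t)\log(1/X(t))$. Positive entries are called *atoms*, and merging atoms does not increase $H$. By concavity, $OPT$ is attained at a vertex of $\mathcal C$, which has at most $N$ atoms.

Every $P\in\mathcal C$ satisfies $P(t)\le m(t)$, so
$$H(P)\ \ge\ \Lambda(P):=\sum_tP(t)\log\frac1{m(t)}.$$
For disjoint marginals, the minimum of $\Lambda$ is the profile bound of [5], [6]. The next lemma gives a reverse inequality at vertices. It combines the matching argument of [16] with a linearization of the entropy in the spirit of [17].

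**Lemma 1.** *Let $A$ be a 0/1 matrix, and let $X$ be a vertex of $\{X\ge0:AX=b\}$ of total mass $r>0$. Give the columns positive weights $w(t)$ and the rows positive weights $\omega(i)$, with $w(t)\le\omega(i)$ whenever $A_{it}=1$. If $\sum_i\omega(i)\le K$, then*
$$\sum_{t:X(t)>0}w(t)\le K,\qquad H(X)\le\sum_tX(t)\log\frac1{w(t)}+r\log\frac Kr.$$

*Proof.* The columns in the support are linearly independent, so they contain a nonsingular square submatrix using all of them. A nonzero term of its determinant matches these columns to distinct rows containing them. This gives the first inequality. Jensen's inequality applied to $\sum_tX(t)\log(w(t)/X(t))$ gives the second. ∎

*Proof of Theorem 2(a).* Let $k\ge2$, and let $p_0$ be the least positive input probability. By linear programming with rounded costs, find a vertex $P$ of $\mathcal C$ with $\Lambda(P)\le OPT+p_0/k$. The equations of any two marginals have the same sum, so one equation can be deleted. Lemma 1, with $w=m$ and $\omega=p$, gives
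$$H(P)\le OPT+p_0/k+\log(k-p_0)\le OPT+\log k.\qquad∎$$

We shall use three known facts.

**Fact 1** (Balas [18]; Shapley–Folkman)**.** Suppose that finitely many polytopes are described by linear systems, possibly with auxiliary variables. Their convex hull has such a description of size linear in the total, and its solutions exhibit the convex combinations.

Moreover, let $y=\sum_i\sum_\sigma\lambda_{i\sigma}y_{i\sigma}\in\mathbb R^\Delta$, where each $\lambda_i$ is a probability vector. By passing to a basic solution in $\lambda$, one can keep $y$ and make all but at most $\Delta$ of the $\lambda_i$ point masses.

**Fact 2** (Label Cover [19], [20])**.** For every $\delta>0$ there is an $R$ for which the following problem is NP-hard. The input is a bipartite graph without isolated vertices, with a map $\pi_e:[R]\to[R]$ for each edge $e=(u,v)$. An assignment $f$ of values in $[R]$ to the vertices satisfies $e$ if $\pi_e(f(u))=f(v)$. One must distinguish the case in which some assignment satisfies all edges from the case in which none satisfies more than a fraction $\delta$.

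**Fact 3** (Petrank [21])**.** There are constants $B$ and $\varepsilon_0>0$ for which the following problem is NP-hard. The input is a set of triples in $E_1\times E_2\times E_3$, where $|E_i|=n$ and every element lies in at least one and at most $B$ triples. One must distinguish the existence of $n$ disjoint triples from the case in which at most $(1-\varepsilon_0)n$ are disjoint.

## III. Approximating $OPT$ for Hierarchical Patterns

As in [7], [8], we round atom sizes to a grid, and as in [8] we use a configuration linear program. The new issue is that the couplings are nested. We handle this by preserving exactly the mass assigned to each size, and rounding only its division into whole atoms.

Fix a small rational $\eta>0$. Constants in $O(\cdot)$ depend on the pattern, and those in $O_\eta(\cdot)$ also on $\eta$. The *labels* $\ell=0,\dots,D$ have sizes $s_\ell=(1-\eta)^\ell$, where $D=O_\eta(\log N)$ is least with $s_D\le\eta/N$. Label $\ell$ is *allowed* in the cell $c$ if $s_\ell\le p(c)$ or $\ell=D$.

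The rules of Definition 1 break an instance into subinstances of three kinds:

- a *list*, which is a single table;
- a *pair* of subinstances of equal mass on disjoint variables;
- a *sum*, with one part for each value of the variables added by rule 3.

We never renormalize, and we write $\mu$ for the mass of a subinstance.

A *labelling* of a list divides each $p(c)$ into amounts $x(c,\ell)\ge0$ on the allowed labels. Its *spectrum* is the vector $v_\ell=\sum_cx(c,\ell)$, and its *waste* is $\sum_{c,\ell}(x(c,\ell)\bmod s_\ell)$. A labelling of a pair consists of labellings of its two parts with a common spectrum. A labelling of a sum consists of arbitrary labellings of its parts, and their spectra add. Wastes add in both cases.

The waste never exceeds $k\mu$, and a convex combination of labellings is a labelling. The *cost* of a labelling is $\sum_\ell v_\ell\log(1/s_\ell)$.

**Lemma 2.** *The whole instance has a labelling of cost at most $OPT+\log\frac1{1-\eta}$ and waste at most $2k\eta$. Conversely, a labelling of waste $J\le1/2$ yields in polynomial time some $P\in\mathcal C$ with*
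$$H(P)\le\mathrm{cost}+J\log\frac{k+1}J+\eta.$$

**Lemma 3.** *Within the time bound of Theorem 1(a), one can construct for each subinstance a family of polytopes of points $(v,J)\in\mathbb R_{\ge0}^{D+2}$ with the following properties.*

*(i) For every labelling, some member contains a point $(v,J)$ where $v$ is its spectrum and $J$ is at most its waste.*

*(ii) From a point $(v,J)$ of a member, one can compute a labelling with spectrum $v$ and waste at most $J+O(\eta\mu)$.*

*Proof of Theorem 1(a).* Minimize the cost, to accuracy $\eta$, over all members of the family for the whole instance, subject to $J\le2k\eta$. By Lemma 2 and property (i), the value is at most $OPT+O(\eta)$. Property (ii) gives a labelling of that cost and of waste $O(\eta)$. Lemma 2 turns it into a consistent distribution of entropy at most $OPT+O(\eta\log(1/\eta))$. ∎

### A. Proofs of the two lemmas

*Proof of Lemma 2.* Take an optimal distribution with at most $N$ atoms. Give each atom the label of largest size not exceeding its mass, or label $D$ if there is none. The cost is as claimed. In each marginal, rounding contributes at most $\eta$ to the waste. The atoms lighter than $s_D$ contribute at most $Ns_D\le\eta$.

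For the converse, we build for each label $\ell$ a joint table with cell sums $x(c,\ell)$. It consists of whole atoms of size $s_\ell$ and a remainder. For a list this is immediate, and for a sum we unite the tables of the parts. For a pair, we match whole atoms of the two parts as long as possible, and couple what is left by a product. The new remainder has the larger of the two old remainder masses. By induction, the remainders of all labels have total mass $r\le J$.

Put $w(t)=\max\{m(t),s_D\}$. Every label used at $t$ has size at most $w(t)$. Hence, if $X$ is the total remainder, $\sum_tX(t)\log(1/w(t))$ is at most its share of the cost. Replace $X$ by a vertex that has the same marginals and minimizes this sum to accuracy $\eta$. Lemma 1 applies with row weights $\max\{p(c),s_D\}$, whose sum is at most $k+1$.

The whole atoms contribute at most their share of the cost. The bound follows because $r\log((k+1)/r)$ increases on $(0,1/2]$. ∎

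*Proof of Lemma 3.* We treat the three kinds of subinstance in turn.

*Lists.* Group the cells by the power of two $q$ with $q\le p(c)<2q$. Within a group, call $\ell$ *fine* if $s_\ell<\eta^2q$. Fine labels are allowed throughout the group, and their sizes sum to at most $\eta q$. Call *coarse* the other labels allowed somewhere in the group. There are fewer than $\Delta$ of them, for a constant $\Delta=O_\eta(1)$.

A *plan* for $c$ is a vector of nonnegative integers $n_\ell$, indexed by the coarse labels, with $\sum n_\ell s_\ell\le p(c)$. There are $O_\eta(1)$ plans. The polytope of a plan consists of the points $(x,J)$ such that $x$ is a labelling of $c$ and
$$x_\ell\ge n_\ell s_\ell\quad(\ell\text{ coarse}),\qquad J=\sum_{\ell\text{ coarse}}(x_\ell-n_\ell s_\ell).$$
Such an $x$ has waste at most $J+\eta p(c)$. Conversely, taking $n_\ell=\lfloor x_\ell/s_\ell\rfloor$ places any labelling $x$ in one of these polytopes, with $J$ at most its waste.

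Call $c$ *heavy* if $p(c)\ge\eta\mu/(4\Delta)$, and *light* otherwise. A member of the family is a Minkowski sum with one term per cell. A heavy cell contributes one of its plan polytopes, and a light cell contributes the convex hull of all of them. There are $O_\eta(1)$ members, and (i) holds.

For (ii), apply Fact 1 to the light cells of each group, preserving only $J$ and the coarse coordinates. The group's total mass on fine labels is then unchanged. We restore the total of each fine label by dividing every cell's fine mass in the original proportions of the group. At most $\Delta$ cells per group still mix several plans. Their total mass is at most $\Delta\sum2q\le\eta\mu$, where the sum is over the groups containing light cells. So the waste is at most $J+2\eta\mu$.

*Pairs.* Choose a member for each part. Take all points $(v,J_1+J_2)$ with $(v,J_1)$ in the first and $(v,J_2)$ in the second. Both properties are inherited.

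*Sums.* Call a part heavy if its mass is at least $\eta\mu/(D+2)$. A member is the Minkowski sum of one member for each heavy part and, for each light part, the convex hull of its family. Property (i) is inherited.

For (ii), apply Fact 1 to the light parts, preserving all $D+2$ coordinates. Apply (ii) recursively to each point used, and combine the resulting labellings with the same weights. The parts that still mix several members have total mass at most $\eta\mu$, hence waste at most $k\eta\mu$. Induction bounds the waste of the others.

Finally, a pair multiplies two family sizes, and a sum raises the largest family size to the power $(D+2)/\eta=O_\eta(\log N)$. So a family of height $h$ has $\exp(O_\eta(\log^{h-1}N))$ members. The recursion has constant depth, so Fact 1 bounds the descriptions and the running time as required. ∎

## IV. Improving on $\log k$ for Articulated Patterns

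*Proof of Theorem 2(b).* Use the notation of Definition 2, with $|I'|\le k/2$. Let $\delta<1/k$ be a small positive rational constant, and put $\rho=1-\delta$. Compute a vertex $P$ of $\mathcal C$ with $\Lambda(P)\le OPT+\delta^3$. For each value $\xi$ of $T$, let $\beta_\xi$ be the largest probability of a cell of $S_a$ or $S_b$ extending $\xi$. Put $\beta=\sum_\xi\beta_\xi$.

*Case 1: $\beta\ge\delta^2$.* For each $\xi$, the equations of the $S_a$-cells extending $\xi$ have the same sum as those of the $S_b$-cells extending $\xi$. We may therefore delete the heaviest of these equations, simultaneously for all $\xi$. Lemma 1 gives
$$H(P)\le OPT+\delta^3+\log(k-\delta^2)\le OPT+\log k-\delta^2(1/k-\delta).$$

*Case 2: $\beta<\delta^2$.* Write $u$ and $v$ for the restrictions of a tuple to the variables of $I$ and of $I'$. Let $w(u)$ be the least probability of a cell of $u$ indexed by $I$, rounded down to a power of $\rho$. The *class* of $u$ is the pair $(\xi,w(u))$, and the class has weight $w(u)$. Make the same definitions for $v$. On each side, the class weights sum to at most $\beta/\delta<\delta$.

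Replace the law of $u$ under $P$ by a vertex $U$ of the polytope of distributions with the same marginals and the same class masses. Obtain $V$ in the same way. Lemma 1 gives
$$\sum_{U(u)>0}w(u)\le|I|+\delta,\qquad\sum_{V(v)>0}w(v)\le|I'|+\delta.\tag{1}$$
The algorithm couples $U$ and $V$, conditionally on each $\xi$, with error $\delta$, using [7] or Theorem 1(a). The result is consistent. It remains to show that a good coupling exists.

For each $\xi$, take an interval whose length is the probability of $\xi$. Lay out the classes of $U$ along it in decreasing order of weight, and lay out the atoms inside each class. Do the same for $V$. Then rotate each class interval of $V$ cyclically by a uniformly random amount.

A uniform point in the union of the intervals determines a coupling of $U$ and $V$. Pairing two real variables in sorted order minimizes their expected maximum. Therefore
$$\mathbb E\log\frac1{\min\{w(u),w(v)\}}\le\Lambda(P)+\log\frac1\rho.\tag{2}$$

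Cut the intervals at the starting points of the $U$-atoms, the $V$-atoms and the $V$-classes. Give each piece the weight of an atom or class at which it starts, preferring a $V$-atom. By (1), these weights sum to at most $K=k+3\delta$.

For each piece, let $x$ be its length and $q$ its weight divided by $K$. Put $\psi(y)=y\ln y-y+1\ge0$. Since $\sum x=1\ge\sum q$, we have $\sum x\log(x/q)\ge\sum q\,\psi(x/q)$. By (2), the entropy of the coupling is at most
$$\Lambda(P)+\log\frac1\rho+\log K-\sum_{\text{pieces}}q\,\psi(x/q).\tag{3}$$

Call $v$ *large* if $V(v)\ge\frac43w(v)/K$. By (1), the other atoms of $V$ have total mass at most $2/3$. Since $V(v)\le w(v)/\rho$, the large atoms have total weight at least $\rho/3$.

The piece starting at $v$ has length $\min\{V(v),Y\}$. Here $Y$ is the distance from a uniform point of the class interval to the next $U$-cut or to the end of that interval. The density of $Y$ is nonincreasing, so $\Pr(\frac23q<Y<\frac43q)\le\frac12$. Thus, for large $v$, with probability at least $1/2$ this piece satisfies
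$$\psi(x/q)\ge\min\{\psi(2/3),\psi(4/3)\}>1/20.$$
So for some choice of rotations, the last sum in (3) is at least $\rho/(120K)$. The error of the algorithm is at most
$$\delta+\delta^3+\log\frac1\rho+\log K-\frac{\rho}{120K},$$
which is below $\log k$ when $\delta$ is small. ∎

## V. The Threshold for Inseparable Patterns

Fix an inseparable pattern, and put $J_x=\{j:x\in S_j\}$ for each variable $x$. Variables lying in all sets can be made constant and ignored, so we assume $J_x\ne[k]$. No $S_i$ is contained in another $S_\ell$, since $i$ would then be isolated in $\Gamma_\ell$. Also, the intersection graph of the sets is connected. Different variables use disjoint alphabets throughout.

A *configuration* is a finite set of tuples. It is *clean* if two conditions hold:

- any two of its tuples share at most one cell;
- it contains every tuple all of whose cells occur in it.

The second condition lets the marginals alone confine a table to the configuration.

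Let $G$ be a finite group generated by $g_1,\dots,g_k$. Following [22], call $G$ *retractable* if for each $J\subseteq[k]$ some endomorphism $\rho_J$ fixes the $g_j$ with $j\in J$ and sends the others to $1$. Write $G_J$ for its image. Then $\rho_J\rho_{J'}=\rho_{J\cap J'}$, and hence $G_J\cap G_{J'}=G_{J\cap J'}$. As in a coset geometry, we associate with $g\in G$ the tuple whose symbol at $x$ is $gG_{J_x}$.

**Lemma 4.** *For retractable $G$, these tuples are distinct and form a clean configuration. Two elements share their $j$-th cell exactly when they lie in the same left coset of $G_j=\langle g_j\rangle$.*

One example is $W_n=\mathrm{Dih}_{4n}\times\mathbb Z_2^{k-2}$. The first factor is dihedral of order $4n$, generated by reflections $g_1,g_2$ with $(g_1g_2)^{2n}=1$. The other generators are those of the factors $\mathbb Z_2$. All defining relations have even exponents, so $W_n$ is retractable.

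Each cell of $W_n$ contains one element of even word length and one of odd word length. A nonnegative function with all cell sums 1 therefore equals some $\theta\in[0,1]$ on the even elements, and $1-\theta$ on the odd ones.

**Lemma 5.** *For every $L$ there are a retractable group $G$ with $|G|\ge L$, a colouring $\chi:G\to\mathbb Z_k$, and a set $A\subseteq G$ with $|A|\le k|G|/L$, such that:*

*(i) every cell contains exactly one element of each colour;*

*(ii) if $z:G\to\mathbb R$ has all cell sums 1, $\lambda$ is a distribution on $\mathbb Z_k$, and $z\ge\lambda\circ\chi$ on $A$, then $z=\lambda\circ\chi$ everywhere.*

We call a copy of this configuration a *core*. The next lemma is a universality statement in the spirit of [12]. It holds for every inseparable pattern, and its size bound depends only on the constraints imposed.

**Lemma 6.** *Let $\mathcal B$ be a union of clean configurations, called blocks, no two of which share a symbol. Let $C_1,C_2,\dots$ be disjoint nonempty subsets of $\mathcal B$ of size at most $\Delta$, and let $b_r\ge0$ be integers. Suppose that*
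$$Q=\Big\{z\in\mathbb R_{\ge0}^{\mathcal B}:\ \text{all cell sums are }1,\ \ \sum_{t\in C_r}z(t)\ge b_r\text{ for all }r\Big\}$$
*is nonempty. One can construct in polynomial time a configuration $\mathcal T\supseteq\mathcal B$ with $O(\sum_r|C_r|)$ new tuples, and integer marginals, with the following properties. Call a tuple special if it is new or lies in some $C_r$.*

*(i) Every nonnegative table with these marginals vanishes outside $\mathcal T$, is at most $\Delta$ on special tuples, and agrees with some $z\in Q$ on the other tuples of $\mathcal T$.*

*(ii) Every $z\in Q$ arises in this way.*

*Proof of Theorem 2(c).* Take an instance of Fact 2 with edge set $E$. A *fractional assignment* consists of distributions $\mu_w$ on $[R]$, one for each vertex, such that $\pi_e$ maps $\mu_u$ to $\mu_v$ for every edge $e=(u,v)$. Linear programming decides whether one exists. If none does, the instance is unsatisfiable, so we assume that one does.

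We use blocks of two kinds.

- For each vertex $w$ and each $a\in[R]$, take a copy of some $W_n$, and call its parameter $\mu_w(a)$.
- For each edge $e=(u,v)$ and each function $h:[R]\to\mathbb Z_k$, take a core, with values $z_{e,h}$.

Impose the constraints
$$\sum_a\mu_w(a)\ge1,\qquad\sum_a(1-\mu_w(a))\ge R-1,\tag{4}$$
$$\mu_v(b)+\sum_{a:\pi_e(a)\ne b}\mu_u(a)\ge1\qquad(b\in[R]),\tag{5}$$
$$z_{e,h}(g)+\sum_{b:h(b)\ne\chi(g)}\mu_v(b)\ge1\qquad(g\in A).\tag{6}$$
Each occurrence of $\mu_w(a)$ or $1-\mu_w(a)$ uses a fresh element of the appropriate parity. We take each $n$ just large enough for this.

Constraints (4) and (5) say exactly that $\mu$ is a fractional assignment. By Lemma 5, constraint (6) then says exactly that $z_{e,h}=h(\mu_v)\circ\chi$, where $h(\mu_v)$ is the image distribution. Apply Lemma 6 with $\Delta=R+1$, and normalize the marginals.

From here on, implied constants depend only on $k$ and $R$. There are $n_0=|E|k^R$ cores, of total mass $M=n_0|G|/k$. The special tuples and the tuples of the blocks $W_n$ together number
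$$O\big(n_0(1+|A|)\big)=O(M/L),$$
and their entries are bounded. So the total mass is $M(1+O(1/L))$. A consistent distribution corresponding to $\mu$ has entropy
$$\log M+\mathbb E_{e,h}\,H\big(h(\mu_v)\big)+O(1/L).\tag{7}$$

If all edges can be satisfied, take point masses for $\mu$. Then $OPT\le\log M+O(1/L)$.

Suppose instead that at most a fraction $\delta$ can be satisfied, and let $\mu$ be any fractional assignment. Drawing values independently from the $\mu_w$ satisfies $e=(u,v)$ with probability $\|\mu_v\|_2^2$. Hence $\mathbb E_e\|\mu_v\|_2^2\le\delta$. The collision estimate from the leftover hash lemma gives
$$\mathbb E_h\|h(\mu_v)\|_2^2=\|\mu_v\|_2^2+\frac{1-\|\mu_v\|_2^2}{k}\le\frac1k+\|\mu_v\|_2^2.$$
Since $H(\lambda)\ge-\log\|\lambda\|_2^2$, Jensen's inequality and (7) yield
$$OPT\ge\log M+\log k-\log(1+k\delta)-O(1/L).$$
Choose $\delta$ small, which fixes $R$, and then choose $L$ large. The group $G$ has constant size, so the reduction takes polynomial time. ∎

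### A. Proofs of the three lemmas

*Proof of Lemma 4.* No set contains another, so $\bigcap_{x\in S_j}J_x=\{j\}$. This gives the description of the cells. Since $G_i\cap G_j=\{1\}$ for $i\ne j$, distinct elements share at most one cell.

Now let $y$ be a tuple whose $j$-th cell is that of $a_j\in G$, for each $j$. If $i,j$ are adjacent in $\Gamma_\ell$, they share a variable outside $S_\ell$, so $a_i^{-1}a_j\in G_{[k]\setminus\{\ell\}}$. By connectivity this holds for all $i,j\ne\ell$. It follows that $a_i^{-1}a_j\in G_{\{i,j\}}$, and that $\rho_\ell(a_i)$ is the same for all $i\ne\ell$.

Multiply each $a_\ell$ on the right by an element of $G_\ell$ so that $\rho_\ell(a_\ell)$ also takes this common value. This changes neither its $\ell$-th cell nor the two conclusions just drawn. For distinct $i,j,\ell$ we now get
$$a_i^{-1}a_j=\rho_{\{i,j\}}(a_i^{-1}a_\ell)\,\rho_{\{i,j\}}(a_\ell^{-1}a_j)=\rho_i(a_i^{-1}a_\ell)\,\rho_j(a_\ell^{-1}a_j)=1.$$
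Thus all the $a_j$ coincide, and $y$ is their tuple. ∎

*Proof of Lemma 5.* Let $F$ be the free product of $k$ cyclic groups $\langle g_j\rangle$ of order $k$. It has endomorphisms $\rho_J$ as above, and a homomorphism $\chi$ to $\mathbb Z_k$ with $\chi(g_j)=1$.

The group $F$ is residually finite [23]. So it has a homomorphism $\varphi$ to a finite group that is injective on reduced words of at most $L$ syllables and satisfies $\ker\varphi\subseteq\ker\chi$. Put
$$G=F\Big/\bigcap_J\ker(\varphi\rho_J).$$
Every $\rho_J$ maps this intersection into itself, so $G$ is finite and retractable. The map $\chi$ descends to $G$, which gives (i). Reduced words of at most $L$ syllables remain distinct, so $|G|\ge L$.

Let $\mathcal K$ be the space of functions on $G$ with all cell sums zero. We claim that $\dim\mathcal K\le|G|/L$. This is a quantitative instance of the fact that regular graphs of large girth have few zero eigenvalues [25].

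Take $f\in\mathcal K$ and $g\in G$. For $1\le d\le L$, let $\Sigma_d$ be the sum of $f(gw)$ over the $k(k-1)^{2d-1}$ reduced words $w$ of $d$ syllables. The cell equations give
$$\Sigma_1=-kf(g),\qquad\Sigma_{d+1}=-(k-1)\Sigma_d.$$
By the Cauchy–Schwarz inequality, the sum of $f(gw)^2$ over the same words is at least $\frac k{k-1}f(g)^2$. Summing over $d$ gives $\|f\|_2^2\ge Lf(g)^2$.

Let $\Pi$ be the orthogonal projection onto $\mathcal K$, and take for $f$ its column indexed by $g$. Then $\|f\|_2^2=f(g)=\Pi_{gg}$, so $\Pi_{gg}\le1/L$. Taking the trace proves the claim.

Choose a set $A_0$ of $\dim\mathcal K$ coordinates that determine the elements of $\mathcal K$, and put $A=A_0G_1$. Under the hypotheses of (ii), the function $z-\lambda\circ\chi$ lies in $\mathcal K$ and is nonnegative on $A$. As $A$ is a union of cells, it vanishes on $A$, and therefore everywhere. ∎

*Proof of Lemma 6.* We proceed in five steps.

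*Gluing.* Let $\mathcal A_1,\mathcal A_2$ be clean, share a tuple $t$, and share no symbols except those of $t$. We claim that their union is clean. A cell occurring in both is a cell of $t$, which gives the first condition.

For the second, let every cell of $y$ occur in the union. Form $y^i$ by replacing each symbol of $y$ not used in $\mathcal A_i$ with the corresponding symbol of $t$. All cells of $y^i$ occur in $\mathcal A_i$, so $y^i\in\mathcal A_i$. Since $k\ge3$, two cells of $y$ come from the same side, say $\mathcal A_1$. Then $y^2$ shares two cells with $t$, so $y^2=t$. Hence $y=y^1\in\mathcal A_1$.

*Wires.* A *wire* is a copy of $W_2$ with two distinguished *ends*. Its *tail* is $1$. Its *head* is $wg_3\cdots g_k$, where $w\in\{g_1g_2,\ g_1g_2g_1\}$ is chosen to make the head odd. The head lies in no $G_J$ with $J\ne[k]$, so the ends share no symbol.

The cells of a wire are the edges of its Cayley graph. This is the graph of a $k$-dimensional polytope, the product of an octagon and a cube. It is $k$-connected [24], so it stays connected when the ends are removed.

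The *wire table with load $y\in[0,1]$* has value $-y$ at the tail, $1-y$ at the other even elements, and $y$ at all odd elements. Its cell sums do not depend on $y$.

*The construction.* Add a tuple $o_r$ with fresh symbols for each $r$. Connect each $t\in C_r$ to $o_r$ by a chain of $k$ wires, joined head to tail at $k-1$ tuples with fresh symbols, called *relays*. All remaining symbols of the wires are fresh. Let $\mathcal T$ be the union. Call the blocks, the tuples $o_r$ and the relays *hubs*. The hubs and wires form a simple graph with no cycle of length at most $k$.

For $z\in Q$, take the table equal to $z$ on $\mathcal B$, to $-b_r$ at $o_r$, and to $0$ at the relays. Add a wire table on every wire. The marginals of the result are integers that depend neither on $z$ nor on the loads. These are the marginals we output.

Give every wire in the chain from $t$ the load $z(t)$. The table is then nonnegative and agrees with $z$ on the nonspecial tuples. This proves (ii).

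*Tables are confined to $\mathcal T$.* Suppose that every cell of a tuple $y$ occurs in $\mathcal T$. The hubs, together with at most $k$ wires, supply all these cells, and they form a forest. Each tree of this forest is built by repeated gluing along one tuple, so it is clean. Different trees share no symbol. Since the intersection graph of the pattern is connected, all cells of $y$ lie in one tree. Hence $y\in\mathcal T$.

*Recovering $z$.* Let $X\ge0$ have the given marginals. The symbols that a wire shares with any one hub or any one other wire all belong to one of its ends. So a cell of the wire that contains neither end occurs nowhere else, and its two entries sum to 1. By connectivity, $X$ agrees away from the ends with a wire table of some load in $[0,1]$.

Subtract all these wire tables. The result is supported on the hubs. It equals $-b_r$ at $o_r$, vanishes at the relays, and restricts on $\mathcal B$ to a function $z$ with cell sums 1.

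Now use $X\ge0$. At $t\in C_r$ it shows that $z(t)$ is at least the first load of its chain. At the relays it shows that loads do not increase along a chain. At $o_r$ it shows that the last loads sum to at least $b_r$. On nonspecial tuples $z=X\ge0$, so $z\in Q$. Finally, $X(o_r)\le|C_r|$ and all other entries are at most 1. This proves (i). ∎

### B. The reduction in words, and two consequences

A core has as many cell equations as tuples, and almost all of its equations are independent. A small set of tuples therefore controls the whole core. The wires attach a hard linear system to that set while adding almost no mass. If the system has an integral solution, each core can sit on one colour. If it is far from having one, most cores must spread almost evenly over $k$ colours, which costs almost $\log k$ bits.

**Corollary 1.** *For fixed $k\ge3$, consider coupling $k$ disjoint marginals when only a given list of tuples may be used. On feasible instances, error $\log k$ is achievable in polynomial time, and every smaller constant error is NP-hard.*

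*Proof.* The proof of Theorem 2(a) works with any set of columns. For hardness, take an instance on the $k$-cycle. Let the $j$-th new variable be the $j$-th cell, and allow the combinations of positive cells that come from a tuple. ∎

**Corollary 2.** *For a fixed inseparable pattern, the least support size of a consistent distribution can be approximated within a factor $k$. Every smaller constant factor is NP-hard.*

*Proof.* A vertex has at most $N$ atoms, and every consistent distribution has at least $N/k$. In the reduction, satisfiable instances have a solution with $M(1+O(1/L))$ atoms. In the other case, every solution has at least $2^{OPT}$ atoms, and the lower bound on $OPT$ applies. ∎

## VI. Extending the Hardness to All Other Patterns

One more pattern needs its own reduction.

**Lemma 7.** *For the pattern $\{X_1,X_2\},\{X_2,X_3\},\{X_3,X_4\}$, some constant error is NP-hard to achieve.*

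*Proof of Theorem 1(b).* Discard repeated sets and sets contained in others. The *restriction* of the pattern to a set $W$ of variables consists of the maximal sets among the $S_j\cap W$. Hardness passes from a restriction to the whole pattern, by making the other variables constant.

Suppose first that any two of the sets $J_x=\{j:x\in S_j\}$ are nested or disjoint, and that $k\ge2$. If some variables lie in all sets, we can undo rule 3. Otherwise a maximal $J_x$ and its complement index two patterns on disjoint variables, and we can undo rule 2. By induction, the pattern is hierarchical.

So a nonhierarchical pattern has variables $x,y$ in a common set, a set $S$ containing $x$ but not $y$, and a set $S'$ containing $y$ but not $x$. Call two variables adjacent if they lie in a common set.

If some clique lies in no set, take a minimal such clique $W$. Then $|W|\ge3$, and the restriction to $W$ consists of all its subsets of size $|W|-1$. This is inseparable, so Theorem 2(c) applies.

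Otherwise, $S\cup\{y\}$ is not a clique, since $S$ is maximal. So some $a\in S$ is not adjacent to $y$. Likewise some $d\in S'$ is not adjacent to $x$. The restriction to $\{a,x,y,d\}$ is a 4-cycle or a path with three edges, and Theorem 2(c) or Lemma 7 applies. ∎

*Proof of Lemma 7.* Take an instance of Fact 3 with $m$ triples, so $m\le Bn$. Call the triples and the elements *nodes*. We describe integer weights, to be divided by $18m$.

The variable $X_2$ is a triple and $X_3$ is an element, and each incident pair has weight 6. There are exactly three partitions of 6 into parts from $\{2,3,6\}$. We call them *colours*:
$$\text{colour 1}=(6),\qquad\text{colour 2}=(3,3),\qquad\text{colour 3}=(2,2,2).$$
Each node has a multiset of colours, its *palette*. A triple has one copy of each colour. An element of $E_i$ lying in $d$ triples has one copy of colour $i$ and $d-1$ copies of colour $i+1$, with indices modulo 3.

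At each triple, the cells of $(X_1,X_2)$ have as weights the parts in its palette. At each element, the cells of $(X_3,X_4)$ are defined in the same way. Adjacent tables agree on their common variable, so they are the marginals of a Markov chain. Each colour occurs $m$ times on each side. Hence the two outer marginals have the same entropy $H_0$, and $OPT\ge H_0$.

Suppose that there is a perfect matching. Give the incidence of a triple with $E_i$ colour $i$ if the triple is in the matching, and colour $i+1$ otherwise. Each node then sees exactly its palette. One atom for each part gives a consistent distribution of entropy $H_0$.

Conversely, suppose that $H(P)\le H_0+\delta$. Call an atom *full* if it carries more than $2/3$ of both its outer cells. These two cells then have the same weight, which we call the atom's *nominal size*. Writing $c_1(t),c_3(t)$ for the outer cells of $t$, we have
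$$\mathbb E_P\Big[\log\frac{p(c_1(t))}{P(t)}+\log\frac{p(c_3(t))}{P(t)}\Big]\le2\delta.$$
Both terms are nonnegative. So the nonfull atoms have probability at most $2\delta/\log(3/2)\le4\delta$, that is, weight at most $72\delta m$. Call a node *good* if the nonfull atoms through it weigh less than 1. At most $144\delta m$ nodes are not good.

At a good node, each outer cell contains exactly one full atom. In each incidence at that node, the nominal sizes of the full atoms have an integer sum that differs from 6 by less than 1. So they form a colour, and the colours at the node are exactly its palette.

Call a triple *sound* if it and its three elements are good. Its incidence with $E_i$ has colour $i$ or $i+1$, and its three colours are distinct. They are therefore $(1,2,3)$ or $(2,3,1)$.

The sound triples of the first kind are disjoint, because a good element of $E_i$ sees colour $i$ only once. They cover every element of $E_1$ whose triples are all sound. At most $144B\delta m$ triples are unsound, so we obtain at least $(1-144B^2\delta)n$ disjoint triples. Taking $\delta<\varepsilon_0/(144B^2)$ gives a constant gap. ∎

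## Appendix: A Numerical Example

Let $X_1,X_2,X_3$ be bits whose three pairwise marginals are uniform. The eight tuples form the configuration $W_1=\mathbb Z_2^3$. The consistent distributions are, for $0\le\theta\le1$,

| Tuples | Probability of each |
|---|---|
| 000, 011, 101, 110 | $\theta/4$ |
| 001, 010, 100, 111 | $(1-\theta)/4$ |

The linear bound $\Lambda$ equals 2 for every $\theta$, while the entropy is $2+H(\theta,1-\theta)$. The two vertices have entropy 2, and the midpoint has entropy 3. Controlling one entry therefore controls a whole bit. A core for this pattern has three colours in place of two, and controlling a vanishing fraction of its entries controls $\log3$ bits.
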